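# Temperature Is Sample Efficient: Minimax Rates for Softmax Mixtures of Experts from Dense to Hard Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Akbarian and Ho (2024) asked whether the softmax temperature of a Gaussian mixture of experts (MoE) is sample efficient, and reported estimation rates slower than any polynomial. We determine the minimax rates, up to logarithmic factors, jointly in the sample size $n$ and the temperature $\tau\in[0,1]$. We assume that the normalized router vectors stay away from short integer relations, which is true of almost every router. Experts may coincide, their weights may vanish, and their number may be over-specified.

Every expert with a non-negligible load is recovered at the rate $n^{-1/2}$. The routed mixing measure has the Wasserstein rate $n^{-1/2}+\tau^{5/7}n^{-2/7}$. In contrast to classical mixtures, these exponents do not depend on the number of experts. The top-1 expert is selected with error probability $\sqrt{\tau/n}+1/n$, and in regular exact-specified models this is also the rate for the temperature itself. One maximum likelihood estimator attains all these rates without knowing $\tau$. We obtain the corresponding sharp rates for least squares, and show that the router condition cannot be weakened to pairwise separation.

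## 1. Introduction

A mixture of experts (Jacobs et al., 1991) combines several predictors through an input-dependent softmax gate. Sparse versions (Shazeer et al., 2017) save computation by evaluating only the highest-scoring experts. The dense-to-sparse gate of Nie et al. (2022) connects the two designs. It divides the scores by a temperature $\tau$ and becomes top-1 routing as $\tau\to0$.

The estimation theory of these models is largely a theory of slow rates. Even for strongly identifiable $k$-component mixtures without a gate, the minimax Wasserstein rate is $n^{-1/(4k-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). For Gaussian MoE, Ho, Yang and Jordan (2022) and Nguyen, Nguyen and Ho (2023) related the rate for an expert fitted by $m$ components to the order $\bar r(m)$ of a polynomial system of the type introduced by Ho and Nguyen (2016). Zhang and Zhang (2026) proved $\bar r(m)=2m$, which corresponds to the rate $n^{-1/(4m)}$. They also exhibited replications of experts that preserve the density, so that inverse bounds need a quotient loss or a smaller fitted class.

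Nguyen, Akbarian and Ho (2024) added a temperature and reported rates slower than any polynomial. They inferred that selecting experts takes exponentially many samples. Nguyen, Ho and Rinaldo (2024) reported similarly slow rates for linear experts under least squares. More recently, Nguyen, Le, Rinaldo and Ho (2026) studied how recovery under dense and Top-$K$ routing depends on expert separation, and they also use mixing laws at a fixed input. Ghosh, Nguyen and Rinaldo (2026) bounded the prediction error of dense and sparse MoE. Rastegar (2026) analyzed the population loss as $\tau\to0$ through layers of width $\tau$ around the routing boundaries.

The lower bounds of Nguyen, Akbarian and Ho come from multiplying the router and the temperature by a common factor. This leaves the density unchanged, as their identifiability result records. Their question therefore remains open once the scale is fixed: how many samples are needed at temperature $\tau$, uniformly over the model? We answer it in this paper.

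**Problem setup.** A model $G$ consists of a temperature $\tau$ and parameters $(\beta_{0i},\beta_{1i},a_i,b_i,\nu_i)$ for $i\in[k']$. Its scores, gates and experts are
$$s_i(x)=\beta_{1i}^\top x+\beta_{0i},\qquad \pi_i(x)=\frac{e^{s_i(x)/\tau}}{\sum_l e^{s_l(x)/\tau}},\qquad \theta_i(x)=(a_i^\top x+b_i,\ \nu_i).$$
Let $I_G(x)$ be the smallest index maximizing $s_i(x)$. For $\tau=0$ we set $\pi_i(x)=\mathbf 1\{i=I_G(x)\}$. The *load* of expert $i$ is $p_i=\mathbb E\,\pi_i(X)$.

We observe i.i.d. pairs $(X_t,Y_t)$, $t\in[n]$, with conditional density $g_{G_*}$. Writing $f(\cdot|\mu,\nu)$ for the Gaussian density with mean $\mu$ and variance $\nu$, we treat two settings together:
$$\text{Gaussian MoE:}\qquad g_G(y|x)=\sum_i\pi_i(x)\,f(y|\theta_i(x)),$$
$$\text{regression MoE:}\qquad g_G(y|x)=f\Big(y\,\Big|\sum_i\pi_i(x)(a_i^\top x+b_i),\ 1\Big).$$
In the second setting all $\nu_i$ are fixed at $1$.

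**Maximum likelihood estimation.** Fix $k\ge2$. Let $\mathcal G_k$ be the set of models with $1\le k'\le k$ experts that satisfy the assumptions below, and let $\mathcal G_k(\tau)$ be its subset with temperature $\tau$. We assume $G_*\in\mathcal G_k$. The MLE is any estimator $\widehat G_n\in\mathcal G_k$ with
$$\sum_{t=1}^n\log g_{\widehat G_n}(Y_t|X_t)\ \ge\ \sup_{G\in\mathcal G_k}\sum_{t=1}^n\log g_G(Y_t|X_t)-1 .$$
In the regression MoE it is a least squares estimator.

**Assumptions.** Fix $B\ge2$ and $\lambda\in(0,1]$.

**(A.1)** The input has a density on $\mathcal X=[0,1]^d$ with values in $[1/B,B]$, and $(a_i,b_i,\nu_i)\in[-B,B]^{d+1}\times[1/B,B]$.

**(A.2)** We have $\tau\in[0,1]$ and $\beta_{1k'}=0$. If $k'\ge2$, then $\max_{i,l}\|\beta_{1i}-\beta_{1l}\|=1$.

**(A.3)** The router is *non-resonant*: $\|\sum_i c_i\beta_{1i}\|\ge\lambda$ for every non-zero $c\in\mathbb Z^{k'}$ with $\sum_ic_i=0$ and $\max_i|c_i|\le2^k$.

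The normalization in (A.2) gives the temperature a unit. Every router outside a finite union of proper linear subspaces satisfies (A.3) for some $\lambda>0$, for all $d$ and $k$. Orthonormal router vectors satisfy it with $\lambda=1$ after normalization. The biases $\beta_{0i}\in\mathbb R$ are unrestricted, and the experts need not be distinct.

**Technical challenges.**

**(C.1) There is no fixed model to expand around.** The usual Taylor argument gives constants that depend on $G_*$. They degenerate when experts merge, weights vanish or $\tau\to0$. We instead cut $\mathcal X$ into cubes of side about $\tau$. On each cube, clearing the softmax denominators turns the difference of two models into an exponential polynomial.

**(C.2) Two generic routers can resonate with each other.** The frequencies of this polynomial are the sums $\beta_{1i}/\tau+\beta'_{1j}/\tau'$. They can collide in many ways, although each router satisfies (A.3). We lift the collisions to a Laurent polynomial ring and use unique factorization, in the spirit of Ritt (1927). This reduces every relevant cancellation to one among three experts, so that four conditional moments suffice for every $k$.

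**Table 1.** Minimax rates up to logarithmic factors. The last row is for regular exact-specified models.

| Target | Gaussian MoE | Regression MoE |
|---|---|---|
| Parameters of loaded experts | $n^{-1/2}$ | $n^{-1/2}$ |
| Routed mixing measure | $n^{-1/2}+\tau^{5/7}n^{-2/7}$ | $n^{-1/2}+\tau^{3/4}n^{-1/4}$ |
| Top-1 selection, fixed resolution | $\sqrt{\tau/n}+1/n$ | $\sqrt{\tau/n}+1/n$ |
| Temperature | $\sqrt{\tau/n}+1/n$ | $\sqrt{\tau/n}+1/n$ |

**Main contributions.**

**1. Exponents that do not depend on the number of experts.** We prove the first two rows of Table 1 with no expert separation, no lower bound on the weights, and no knowledge of the true number of experts. If (A.3) is weakened to pairwise separation of the router vectors, the Wasserstein exponent tends to zero as $k$ grows.

**2. Sharp dependence on the temperature.** Our upper and lower bounds match on the whole interval $\tau\in[0,1]$. None of the rates in Table 1 gets worse as the temperature falls, and three of them improve.

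**Outline.** Section 2 states the minimax rates. Section 3 treats resonant routers and general smooth experts. Sections 4 and 5 discuss implications and open problems. All proofs are in the supplementary material.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $W_1$ for the Wasserstein distance. The Hellinger distance is given by $h^2(G,G')=\frac12\mathbb E_X\int(\sqrt{g_G}-\sqrt{g_{G'}})^2\,dy$. Stars and primes mark quantities belonging to $G_*$ and $G'$. Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\gtrsim,\asymp$ depend only on $(d,k,B,\lambda)$. They never depend on $n$ or on the temperatures.

## 2. Dense-to-sparse Gating with a Non-resonant Router

We begin with a density estimation rate that is uniform in the temperature and the biases.

**Theorem 2.1.** *For all $G_*\in\mathcal G_k$ and $n\ge2$,*
$$\mathbb P\Big(h(\widehat G_n,G_*)>C\sqrt{\log(n)/n}\Big)\le Cn^{-2}.$$

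The proof is in Appendix A. Given this bound, it remains to control each loss by $h$. We say that a loss $\mathcal D$ has *minimax rate* $\psi(n,\tau)$ if, for all $n\ge2$ and $\tau\in[0,1]$,
$$\psi(n,\tau)\lesssim\inf_{\overline G_n}\sup_{G_*\in\mathcal G_k(\tau)}\mathbb E\,\mathcal D(\overline G_n,G_*)\le\sup_{G_*\in\mathcal G_k(\tau)}\mathbb E\,\mathcal D(\widehat G_n,G_*)\lesssim\psi\Big(\frac n{\log n},\tau\Big).$$
The infimum is over all estimators with at most $k$ experts, including those that know $\tau$.

### 2.1. Exact-specified Settings

The temperature is not identifiable if, for example, all experts coincide. In this subsection only, we therefore add a condition on the true model.

**Definition 2.2.** A model is $(p,\Delta)$-*regular* if it has exactly $k$ experts, all loads are at least $p>0$, and $\|\theta_i(x)-\theta_l(x)\|\ge\Delta>0$ for all $i\ne l$ and $x\in\mathcal X$.

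**Theorem 2.3.** *Let $G_*\in\mathcal G_k$ be $(p,\Delta)$-regular. For every $G\in\mathcal G_k$,*
$$|\sqrt\tau-\sqrt{\tau^*}|\le C_{p,\Delta}\,h(G,G_*).$$
*Conversely, $h(G,G_*)\lesssim|\sqrt\tau-\sqrt{\tau^*}|$ whenever the two models differ only in temperature. Hence*
$$\mathbb E|\widehat\tau_n-\tau^*|\le C_{p,\Delta}\Big(\sqrt{\frac{\tau^*\log n}{n}}+\frac{\log n}{n}\Big).$$
*Even if all other parameters are known, every estimator has worst-case risk $\gtrsim\sqrt{\tau^*/n}+1/n$ over the temperatures with $|\sqrt\tau-\sqrt{\tau^*}|\le n^{-1/2}$.*

The proof is in Appendix B.1. Thus $\sqrt\tau$ is estimated at the parametric rate all the way down to hard routing.

### 2.2. Over-specified Settings

From now on $G_*$ is an arbitrary member of $\mathcal G_k$.

**Expert loss.** Write $\eta_i=(a_i,b_i,\nu_i)$ and define the load-weighted Hausdorff loss
$$\mathcal D_1(G,G_*)=\max_i\,(p_i^*)^{7/2}\min_j\|\eta_j-\eta_i^*\|+\max_j\,p_j^{7/2}\min_i\|\eta_j-\eta_i^*\|.$$

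**Theorem 2.4.** *For all $G,G_*\in\mathcal G_k$, we have $\mathcal D_1(G,G_*)\lesssim h(G,G_*)$. The loss $\mathcal D_1$ has minimax rate $n^{-1/2}$.*

The proof is in Appendix B.2. Every true expert whose load is bounded below is found at the parametric rate, however close it is to the others. Conversely, every fitted expert with such a load is that close to a true one. We have not optimized the power $7/2$.

**Wasserstein loss.** To account for all experts and their weights, we compare the routed mixing measures:
$$\mathcal D_2(G,G_*)=\mathbb E_X\,W_1\Big(\sum_j\pi_j(X)\delta_{\theta_j(X)},\ \sum_i\pi_i^*(X)\delta_{\theta_i^*(X)}\Big).$$

**Theorem 2.5.** *Let $\alpha=4/7$ in the Gaussian MoE and $\alpha=1/2$ in the regression MoE. For all $G,G_*\in\mathcal G_k$,*
$$\mathcal D_2(G,G_*)\lesssim h(G,G_*)+(\tau^*)^{1-\alpha/2}\,h(G,G_*)^{\alpha}.$$
*For every $k\ge2$ and $d\ge1$, the loss $\mathcal D_2$ has minimax rate*
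$$n^{-1/2}+\tau^{5/7}n^{-2/7}\quad\text{(Gaussian MoE)},\qquad n^{-1/2}+\tau^{3/4}n^{-1/4}\quad\text{(regression MoE)}.$$

The proof is in Appendix B.3. The theorem has two consequences.

**(i)** At a fixed positive temperature, the Gaussian MoE has rate $n^{-2/7}$ for any number of experts. The hardest instances have only two experts, one of which has a small weight everywhere.

**(ii)** The rate is parametric exactly when $\tau\lesssim n^{-3/10}$ in the Gaussian MoE, and when $\tau\lesssim n^{-1/3}$ in the regression MoE.

**Selection loss.** After sparsification, only the top-scoring expert is evaluated. For a resolution $\Delta\in(0,1/2]$, let
$$\mathcal D_{3,\Delta}(G,G_*)=\mathbb P_X\Big(\big\|\theta_{I_G(X)}(X)-\theta^*_{I_{G_*}(X)}(X)\big\|>\Delta\Big).$$
If the true experts are more than $2\Delta$ apart at every input, this bounds the probability of misrouting, where a fitted expert is identified with the nearest true one.

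**Theorem 2.6.** *For all $G,G_*\in\mathcal G_k$,*
$$\mathcal D_{3,\Delta}(G,G_*)\lesssim\frac{\sqrt{\tau^*}\,h(G,G_*)}{\Delta}+\frac{h^2(G,G_*)}{\Delta^2}.$$
*With constants independent of $\Delta$, the loss $\mathcal D_{3,\Delta}$ has minimax rate*
$$\min\Big\{1,\ \sqrt{\frac{\tau}{n\Delta^2}}+\frac1{n\Delta^2}\Big\}.$$

The proof is in Appendix B.4. The rate $1/n$ at $\tau=0$ is familiar from threshold models (Chan, 1993). A similar interpolation is known for logistic regression (Hsu and Mazumdar, 2024), where the labels are observed. Here the labels are latent and the experts are unknown.

## 3. Resonant Routers and General Experts

### 3.1. Resonant Routers

Assumption (A.3) keeps the router vectors apart. This alone does not explain the rates of Section 2.

**Theorem 3.1.** *Let $m\ge2$ and $k\ge m^2-m+1$. Replace (A.3) by the condition $\|\beta_{1i}-\beta_{1l}\|\ge\lambda$ for $i\neq l$, with $\lambda>0$ small enough in terms of $m$. Over the resulting class of Gaussian MoE,*
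$$\inf_{\overline G_n}\sup_{G_*}\mathbb E\,\mathcal D_2(\overline G_n,G_*)\gtrsim n^{-1/(4m)}.$$

The proof is in Appendix B.5. It uses two fixed routers whose gates are all bounded below. Already for $k=3$, the bound $n^{-1/8}$ is slower than $n^{-2/7}$.

### 3.2. General Experts

At polynomially small temperatures, the experts need not be linear or satisfy any identifiability condition.

**Theorem 3.2.** *Replace $a^\top x+b$ by $\mu(x,\eta)$, where $\mu$ is infinitely differentiable and $\eta$ ranges over a compact subset of a Euclidean space. Fix $\chi>0$, and restrict the true and fitted temperatures to $[0,n^{-\chi}]$. Then the MLE satisfies the rate upper bounds of Theorems 2.1, 2.5 and 2.6, with constants that also depend on $\chi$ and the expert family.*

The proof is in Appendix B.6. The theorem covers networks of any fixed architecture with sigmoid, tanh or GELU activations.

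## 4. Practical Implications

**1. Expert selection.** At a fixed resolution, a selection error $\epsilon$ requires $\tau/\epsilon^2+1/\epsilon$ samples, up to logarithmic factors. A linear gate achieves this, so no activation inside the gate is needed.

**2. Expert estimation.** Surplus experts do not change the exponents when the fitted router is kept non-resonant. This includes linear experts fitted by least squares.

**3. Model design.** Fixing the scale of the router removes the ambiguity between router and temperature. Keeping the router vectors well conditioned, for instance orthonormal, enforces (A.3). Theorem 3.1 shows that pairwise repulsion is not enough.

## 5. Concluding Remarks

For non-resonant routers, the temperature is sample efficient. The minimax exponents in Table 1 do not depend on the number of experts, and the rates can only improve as routing becomes sparser.

Several questions remain. First, our constants come partly from compactness, so their dependence on $k$, $d$ and $\lambda$ is not explicit. Second, the lower bound in Theorem 2.5 uses a flat face of $\mathcal X$, and its power of $\tau$ may differ for other input domains. Third, we do not know the exact exponent for the class in Theorem 3.1. Finally, our results concern global likelihood maximizers in a well-specified model. They do not address misspecification or the effect of an annealing schedule on training.

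---

# Supplementary Material

Appendix A proves the density estimation rate. Appendix B derives the other theorems from a quantitative identifiability result, which is proved in Appendix C.

By (A.1), probabilities and volumes of subsets of $\mathcal X$ are comparable. By (A.3), $\|\beta_{1i}-\beta_{1l}\|\ge\lambda$ for $i\ne l$. We often use the following slab estimate.

**(S)** If $u$ is affine, the part of a cube of side $r$ on which $u$ lies in a given interval of length $t$ has volume $\lesssim r^{d-1}t/\|\nabla u\|$.

## A. Proof for the Density Estimation Rate

We prove Theorem 2.1 by a standard bracketing argument (see van de Geer, 2000). We may assume that $n$ is large. Put $\epsilon=n^{-2}$.

**Step 1.** We split $\mathcal G_k$ into at most $n^C$ cells with the following property. Any two members of a cell have the same number of experts and expert parameters within $C\epsilon$. Their gates are within $C\epsilon$ outside a set $E$ of volume at most $C\epsilon$ that depends only on the cell.

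Shift the biases so that the largest is $0$, and let $T=\sqrt d+\log(1/\epsilon)$. An expert with bias at most $-T$ has gate at most $\epsilon$ everywhere. Raising all such biases to $-T$ changes the gates by $O(\epsilon)$, so it suffices to treat biases in $[-T,0]$. Cut the parameter set into boxes of side $\epsilon^6$, keeping the ranges $\tau\ge\epsilon^2$ and $\tau<\epsilon^2$ apart.

If $\tau\ge\epsilon^2$, each $s_i/\tau$ varies by $O(T\epsilon^2)=O(\epsilon)$ within a cell, and we take $E=\emptyset$. If $\tau<\epsilon^2$, fix one member and let $E$ be the set where two of its scores are within $\epsilon$. By (S), $E$ has volume $O(\epsilon)$. Outside $E$, all members give weight at least $1-ke^{-1/(2\epsilon)}$ to the same expert.

**Step 2.** Suppose a cell contains some $G_0$ with $h(G_0,G_*)>t$. In both settings, every density in the cell is at most
$$u(y|x)=g_{G_0}(y|x)+C\big(\epsilon+\mathbf 1_E(x)\big)e^{-cy^2}.$$
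Subadditivity of the square root and the Cauchy–Schwarz inequality give $\mathbb E\sqrt{u/g_{G_*}}\le1-t^2+C\sqrt\epsilon$.

If $\widehat G_n$ lies in this cell, the product of $u/g_{G_*}$ over the sample is at least $e^{-1}$. By Markov's inequality, this has probability at most $Ce^{-nt^2}$. A union bound over the cells, with $t^2=C'\log(n)/n$ and $C'$ large, proves the theorem. ∎

## B. Proofs for Parameter Estimation Rates

In the Gaussian MoE, set $\kappa=1/4$ and let
$$\phi(\mu,\nu)=(\mu,\ \mu^2+\nu,\ \mu^3+3\mu\nu,\ \mu^4+6\mu^2\nu+3\nu^2)$$
be the vector of the first four Gaussian moments. In the regression MoE, set $\kappa=0$ and $\phi(\mu,1)=(\mu,0,0,0)$. In both cases $\alpha=1/(2-\kappa)$, and $\|\phi(\theta)-\phi(\theta')\|\asymp\|\theta-\theta'\|$ on the bounded range of the experts. We write $\phi_i(x)=\phi(\theta_i(x))$ and use the convention $0^0=1$.

For $\tau>0$, let $\mathcal Q_\tau$ be the partition of $\mathcal X$ into cubes of side $1/\lceil1/\tau\rceil\in[\tau/2,\tau]$.

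**Proposition B.1.** *For any $G,G'\in\mathcal G_k$ there is a function $H\ge0$ on $\mathcal X$ with $\|H\|_{L^2}\lesssim h(G,G')$ such that (I) or (II) holds at each $x\in\mathcal X$. All quantities are evaluated at $x$, and $o=I_G(x)$.*

**(I)** $\sum_{i,j}\pi_i\pi_j'\|\phi_i-\phi_j'\|\le H$.

**(II)** *Some experts of $G$, including $o$, are matched one-to-one with experts of $G'$. The matching may depend on $x$. Give matched experts the same label and put*
$$w_i=\frac{\pi_i}{\pi_o},\qquad w'_j=\frac{\pi'_j}{\pi'_o},\qquad v_i=w_i(\phi_i-\phi_o),\qquad v'_j=w'_j(\phi'_j-\phi_o).$$
*Then $w_i\le1$, $w'_j\le2$, and the following hold.*

- **(a)** *If $i$ is matched, then $\|v_i-v_i'\|+|w_i-w_i'|\,(\|v_i\|+\|v_i'\|)\le H$.*
- **(b)** *If $i$ is an unmatched expert of $G$, then $w_i\|v_i\|\le H$, and $\|v_i+\rho v_l\|\le H$ for some $l$ and some $\rho\ge0$. The same holds with primes for unmatched experts of $G'$.*
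- **(c)** $\big|\sum_iw_i-\sum_jw'_j\big|\sum_i\|v_i\|\le C\big(H+\sum_{i\text{ unmatched}}\|v_i\|+\sum_{j\text{ unmatched}}\|v'_j\|\big)$.

*Moreover, either (I) holds everywhere, or $\tau\asymp\tau'>0$ and $H$ is constant on each cube of $\mathcal Q_\tau$.*

Since $v_o=0$, part (a) includes $\|\phi'_o-\phi_o\|\le H$. Each relation in (a) and (b) involves at most three experts, and the next lemma handles such relations.

**Lemma B.2.** *Let $\theta_1,\theta_2,\theta_3$ lie in the range of the experts, and let $u_1>0$, $u_2\ge0$. Put $q=u_1u_2/(u_1+u_2)$ and*
$$\delta=\|u_1\phi(\theta_1)+u_2\phi(\theta_2)-(u_1+u_2)\phi(\theta_3)\|.$$
*Then*
$$u_1\|\theta_1-\theta_3\|+u_2\|\theta_2-\theta_3\|\lesssim\delta+q\|\theta_1-\theta_2\|,\qquad q\|\theta_1-\theta_2\|\lesssim q^{1-\kappa}\delta^\kappa.$$

The second bound is a quantitative form of the identity $\bar r(2)=4$ of Ho and Nguyen (2016). The lemma is proved in Appendix B.7.

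All our losses are bounded. Each risk bound for the MLE therefore follows from Theorem 2.1 and the corresponding deterministic inequality. For lower bounds we use Le Cam's method (Tsybakov, 2009, Chapter 2): if $h^2(G,G')\le c/n$ and $\mathcal D(\overline G,G)+\mathcal D(\overline G,G')\ge\delta$ for all $\overline G$, then every estimator has risk $\gtrsim\delta$ at $G$ or at $G'$. We write $h$ for the Hellinger distance between the two models at hand.

### B.1. Proof of Theorem 2.3

We use the inequalities of Theorems 2.4 and 2.5, whose proofs do not rely on this one. In Steps 1–3, constants may depend on $(p,\Delta)$.

**Step 1: reduction.** We may assume that $h$ is below a small constant. By Theorem 2.4 and the separation of the true experts, $G$ has exactly $k$ experts, which can be labeled so that $\|\theta_i(x)-\theta_i^*(x)\|\le\Delta/8$ on $\mathcal X$. Testing $W_1$ against the function $\min\{\Delta/4,(\Delta/2-\|\cdot-\theta^*_i(x)\|)_+\}$ gives
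$$|p_i-p_i^*|\le4\mathcal D_2(G,G_*)/\Delta\le p/2.$$
So both models have loads at least $p/2$, and any two experts with different labels are at least $\Delta/2$ apart on $\mathcal X$.

These properties are symmetric in the two models. Rename them $G,G'$ so that $\tau\ge\tau'$. If $h\ge c\sqrt\tau$ there is nothing to prove, so assume $h<c\sqrt\tau$ with $c$ small.

**Step 2: a connected graph of routing boundaries.** For $\emptyset\ne S\subsetneq[k]$, let $\pi_S=\sum_{i\in S}\pi_i$ and $\bar\pi=\int_{\mathcal X}\pi_S$. Differentiation gives $\|\nabla\pi_S\|\le\pi_S(1-\pi_S)/\tau$. By the $L^1$ Poincaré inequality on the cube,
$$1\lesssim\bar\pi(1-\bar\pi)\le\int\pi_S(1-\pi_S)+\int|\pi_S-\bar\pi|\lesssim\frac1\tau\sum_{i\in S,\ l\notin S}\int\pi_i\pi_l .$$
Hence, for some $c_1>0$, the pairs $\{i,l\}$ with $\int\pi_i\pi_l\ge c_1\tau$ form a connected graph on $[k]$.

Fix an edge $\{i,l\}$. Since $\pi_i\pi_l\le e^{-|s_i-s_l|/\tau}$, (S) gives $\int\sqrt{\pi_i\pi_l}\lesssim\tau$. For small $c_2>0$, the set $\{\pi_i\pi_l\ge c_2\}$ therefore has volume at least $c_1\tau-C\sqrt{c_2}\,\tau\ge c_1\tau/2$. It contains a point $x_0$ with $H(x_0)\lesssim h/\sqrt\tau$, which is small.

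**Step 3: comparison on one cube.** Wherever $\pi_i,\pi_l\gtrsim1$, the left side of (I) is $\gtrsim\|\phi_i-\phi_l\|\gtrsim1$. So (I) fails at $x_0$, and $H$ is constant on the cube $Q\in\mathcal Q_\tau$ containing $x_0$. The gates vary by bounded factors on $Q$, so (II) holds throughout $Q$.

Let $x\in Q$ and $j\in\{i,l\}$. If $j\ne o$, then $w_j\gtrsim1$ and $\|v_j\|\gtrsim1$, so $j$ is matched by (b). Then (a) gives $|w_j-w_j'|+\|\phi_j-\phi_j'\|\lesssim H$. This bound also holds if $j=o$. It shows that the partner of $j$ is the expert labeled $j$ in Step 1. Comparing $\log(w_i/w_l)$ with $\log(w_i'/w_l')$, we get
$$\Big|\frac{s_i-s_l}{\tau}-\frac{s_i'-s_l'}{\tau'}\Big|\lesssim\frac h{\sqrt\tau}\quad\text{on }Q.$$
Since $Q$ has side at least $\tau/2$,
$$\Big\|(\beta_{1i}-\beta_{1l})-\frac\tau{\tau'}(\beta'_{1i}-\beta'_{1l})\Big\|\lesssim\frac h{\sqrt\tau}.$$
Summing along paths in the graph extends this to all pairs $i,l$. Both routers have diameter $1$, so $\tau/\tau'-1\lesssim h/\sqrt\tau$. Therefore $\sqrt\tau-\sqrt{\tau'}\lesssim h$.

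**Step 4: the converse.** Fix the scores. By (S),
$$\int\sum_i\big(\partial_\tau\sqrt{\pi_i}\big)^2=\frac1{4\tau^4}\sum_{i<l}\int\pi_i\pi_l(s_i-s_l)^2\lesssim\frac1\tau.$$
Integrating over the temperature gives $\|\sqrt\pi-\sqrt{\pi^*}\|_{L^2}\lesssim|\sqrt\tau-\sqrt{\tau^*}|$. The endpoint $0$ is covered by dominated convergence.

Next, $h\lesssim\|\sqrt\pi-\sqrt{\pi^*}\|_{L^2}$. In the Gaussian MoE this is the data processing inequality, and in the regression MoE it follows from $h\lesssim\|\pi-\pi^*\|_{L^2}$. Finally, choose $\tau\in[0,1]$ with $|\sqrt\tau-\sqrt{\tau^*}|=c/\sqrt n$. Then $|\tau-\tau^*|\gtrsim\sqrt{\tau^*/n}+1/n$, and Le Cam's method applies. ∎

### B.2. Proof of Theorem 2.4

**Step 1.** We claim that, for every expert $i$ of $G$ and every $x$,
$$\pi_i^2\min_j\|\phi_i-\phi_j'\|\le3H. \tag{1}$$
This is immediate under (I). Under (II), note that $\pi_i\le w_i\le1$. If $i$ is unmatched, or matched with $w_i'\le w_i/2$, then $w_i\|v_i\|\le2H$, and so $w_i^2\|\phi_i-\phi_o'\|\le3H$. Otherwise $w_i'>w_i/2$, and (1) follows from (a) and the identity
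$$w_iw_i'(\phi_i-\phi_i')=(w_i'-w_i)v_i+w_i(v_i-v_i').$$

**Step 2.** Let $p_i>0$. The event $\{\pi_i\ge p_i/2\}$ has probability at least $p_i/2$. The event $\{H>Ch/\sqrt{p_i}\}$ has probability at most $p_i/4$. By (1), there is an index $j$ such that $\|\theta_i(x)-\theta_j'(x)\|\lesssim hp_i^{-5/2}$ on a set of probability at least $p_i/(4k)$.

Applying (S) to the difference of the two means gives $\|a_i-a'_j\|\lesssim hp_i^{-7/2}$. Evaluating at one point of that set then gives $\|\eta_i-\eta_j'\|\lesssim hp_i^{-7/2}$. Exchanging $G$ and $G'$ completes the inequality.

**Step 3.** For the lower bound, take the one-expert models with parameters $(0,0,1)$ and $(0,c/\sqrt n,1)$. Any estimate has an expert of load at least $1/k$, so its two losses sum to at least $k^{-7/2}c/\sqrt n$. ∎

### B.3. Proof of Theorem 2.5

**Step 1: a pointwise bound.** Let $W(x)$ be the $W_1$ distance between the two routed measures at $x$. Under (I), the independent coupling gives $W\lesssim H$. If (I) holds everywhere we are done, so assume $\tau\asymp\tau'>0$.

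Let $\Omega$ be the set of ratios $\pi_i/\pi_l$ and $\pi_i'/\pi_l'$ with $i\neq l$. Put $\Psi(\omega)=\min\{H/\omega,\ \omega^{1-\kappa}H^\kappa\}$. We claim that
$$W\lesssim H+\sum_{\omega\in\Omega}\Psi(\omega)\,\mathbf 1\{\omega\le2\}. \tag{2}$$

Assume (II), and let $\varphi$ be $1$-Lipschitz with $\varphi(\theta_o)=0$. Since $\sum_iw_i\ge1$ and $\sum_jw_j'\ge1$,
$$\Big|\sum_i\pi_i\varphi(\theta_i)-\sum_j\pi_j'\varphi(\theta'_j)\Big|\lesssim\Big|\sum_iw_i\varphi(\theta_i)-\sum_jw_j'\varphi(\theta'_j)\Big|+\Big|\sum_iw_i-\sum_jw'_j\Big|\sum_i\|v_i\|.$$
By (c), it suffices to bound $\|v_i\|$ and $\|v_j'\|$ for unmatched experts, and $|w_i\varphi(\theta_i)-w_i'\varphi(\theta_i')|$ for matched ones.

For an unmatched $i$, apply Lemma B.2 to $(\theta_i,\theta_l,\theta_o)$ with weights $(w_i,\rho w_l)$ from (b). Here $\delta\le H$ and $q\le w_i$, so $\|v_i\|\lesssim H+w_i^{1-\kappa}H^\kappa$. Also $\|v_i\|\le H/w_i$. Hence $\|v_i\|\lesssim H+\Psi(w_i)$. Unmatched experts of $G'$ are treated in the same way.

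The matched expert $o$ contributes $O(H)$. For a matched $i\ne o$, suppose $w_i\le w_i'$; the other case is symmetric. Apply Lemma B.2 to $(\theta_i,\theta_o,\theta_i')$ with weights $(w_i,w_i'-w_i)$. Here $\delta=\|v_i-v_i'\|\le H$ and $q\le w_i'$. By (a),
$$q\|\theta_i-\theta_o\|\lesssim\frac{(w_i'-w_i)\|v_i\|}{w_i'}\le\frac H{w_i'}.$$
Therefore
$$|w_i\varphi(\theta_i)-w_i'\varphi(\theta_i')|\le w_i\|\theta_i-\theta_i'\|+(w_i'-w_i)\|\theta_o-\theta_i'\|\lesssim H+\Psi(w_i').$$
Kantorovich duality now gives (2).

**Step 2: integration.** For $\omega\in\Omega$, the function $\log\omega$ is affine with gradient of norm $\gtrsim1/\tau$. By (S), each layer $S_t=\{2^{-t}<\omega\le2^{1-t}\}$, $t=0,1,\dots$, has volume $\lesssim\tau$. Put $u=h/\sqrt\tau$. Hölder's inequality gives $\int_{S_t}H\lesssim\tau u$ and $\int_{S_t}H^\kappa\lesssim\tau u^\kappa$. Hence
$$\int_{\{\omega\le2\}}\Psi(\omega)\lesssim\tau\sum_{t\ge0}\min\{2^tu,\ 2^{-(1-\kappa)t}u^\kappa\}\lesssim\tau u^{1/(2-\kappa)}=\tau^{1-\alpha/2}h^\alpha.$$
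Together with (2), this proves the inequality.

**Step 3: the lower bound.** The pair in Appendix B.2 gives the term $n^{-1/2}$. This term dominates when $n\tau<1$, so assume $n\tau\ge1$.

For small $\epsilon,\Delta>0$, let $\omega(x)=\epsilon e^{-x_1/\tau}$. In the Gaussian MoE, consider the constant experts
$$\theta_-=(-\Delta,1),\qquad\theta_+=(\Delta,1),\qquad\theta_0=(0,1+\Delta^2),$$
with densities $f_-,f_+,f_0$. Let $G$ use $(\theta_+,\theta_-)$ with odds $\omega:1$, and let $G'$ use $(\theta_0,\theta_-)$ with odds $2\omega:1$. Both lie in $\mathcal G_k(\tau)$. The mass at $\theta_+$ must move by at least $\Delta$, so $\mathcal D_2(G,G')\gtrsim\tau\epsilon\Delta$. A direct computation gives
$$g_G-g_{G'}=\frac{\omega}{1+2\omega}(f_++f_--2f_0)+\frac{\omega^2}{(1+\omega)(1+2\omega)}(f_+-f_-). \tag{3}$$

As a function of $\Delta$, the expression $f_++f_--2f_0$ is even and vanishes at $0$. Its second derivative at $0$ vanishes by the heat equation. Taylor's theorem gives
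$$|f_++f_--2f_0|\lesssim\Delta^4e^{-y^2/3},\qquad|f_+-f_-|\lesssim\Delta e^{-y^2/3}.$$
Since $g_G\ge f_-/2$,
$$h^2\le\mathbb E_X\int\frac{(g_G-g_{G'})^2}{g_G}\,dy\lesssim\tau(\epsilon^2\Delta^8+\epsilon^4\Delta^2).$$
Take $\epsilon=\Delta^3$ and $\Delta=c(n\tau)^{-1/14}$. Le Cam's method gives the lower bound $\tau\Delta^4\asymp\tau^{5/7}n^{-2/7}$.

In the regression MoE, take $\theta_0=(0,1)$ and $\Delta=1/2$. Integrating the right side of (3) against $y$ shows that the two regression functions differ by at most $\omega^2$. So $h^2\lesssim\tau\epsilon^4$, and $\epsilon=c(n\tau)^{-1/4}$ gives the lower bound $\tau^{3/4}n^{-1/4}$. ∎

### B.4. Proof of Theorem 2.6

**Step 1.** Let $o=I_G(x)$ and $j=I_{G'}(x)$. Under (I), $\|\phi_o-\phi_j'\|\le k^2H$. Under (II), $w_j'\ge1$, so $\|\phi_o-\phi_j'\|\le\|v_j'\|$. This is at most $H$ if $j$ is unmatched or $j=o$. Otherwise, (a) and $w_j\le1\le w_j'$ give
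$$\big(1-e^{-|s_o-s_j|/\tau}\big)\|\phi_o-\phi_j'\|\le H.$$
Consequently, if $\|\theta_o-\theta'_j\|>\Delta$, then either $H\ge c\Delta$, or (II) holds and
$$|s_i-s_l|\le\tau\min\{1,\ CH/\Delta\}\quad\text{for some }i\ne l. \tag{4}$$

**Step 2.** By Chebyshev's inequality, $\{H\ge c\Delta\}$ has volume $\lesssim h^2/\Delta^2$. For (4), we may assume that $\tau\asymp\tau'>0$ and that $H$ is constant on the cubes of $\mathcal Q_\tau$.

Fix $i\ne l$, and let $E$ be the union of the cubes that meet $\{|s_i-s_l|\le\tau\}$. By (S), $E$ has volume $\lesssim\tau$. Again by (S), the inequality in (4) holds on a fraction $\lesssim H/\Delta$ of each such cube. The total volume is therefore
$$\lesssim\Delta^{-1}\int_EH\lesssim\sqrt\tau\,h/\Delta.$$
This proves the inequality.

**Step 3.** For the lower bound, take the constant experts $(3\Delta,1)$ and $(0,1)$, with scores $x_1-t$ and $0$. Let $t=1/2$ in $G$ and $t=1/2+u$ in $G'$, where $0<u\le1/4$. Then $\int|\pi_1-\pi_1'|\le u$ and $|\pi_1-\pi_1'|\le\min\{1,u/\tau\}$. In both settings,
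$$h^2\lesssim\Delta^2\int(\pi_1-\pi_1')^2\le\Delta^2\min\{u,\ u^2/\tau\}.$$
On a strip of width $u$, the selected experts of $G$ and $G'$ are $3\Delta$ apart. Hence the two losses of any estimate sum to $\gtrsim u$. The choice $u=c\min\{1,\sqrt{\tau/(n\Delta^2)}+1/(n\Delta^2)\}$ finishes the proof. ∎

### B.5. Proof of Theorem 3.1

We combine Gauss–Hermite moment matching, as in Wu and Yang (2020), with a replication of experts of the kind used by Zhang and Zhang (2026). The replication is chosen so that $m$ different experts receive the same router vector.

Let $t_i$ and $q_i>0$, $i\in[m]$, be the Gauss–Hermite nodes and weights, which match the moments of $Z\sim N(0,1)$ up to order $2m-1$. Choose $1=\gamma_1>\dots>\gamma_m=0$ so that the differences $\gamma_i-\gamma_j$, $i\ne j$, are distinct. Let $G$ have constant experts $(\Delta t_i,1)$ and gates proportional to $q_ie^{\gamma_ix_1}$.

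Multiply the numerator and denominator of $g_G$ by $\sum_je^{-\gamma_jx_1}$. This rewrites $g_G$ with $m^2$ experts and gates proportional to $q_ie^{(\gamma_i-\gamma_j)x_1}$. Define $G'$ by replacing the $m$ experts with $i=j$ by the single expert $(0,1+\Delta^2)$, whose gate $\pi_0'$ is the sum of theirs.

Then $G'$ has $m^2-m+1$ experts with distinct router vectors. After normalization, $G$ and $G'$ have temperatures $1$ and $1/2$. Their gates are bounded below and do not depend on $\Delta$. Moreover,
$$g_G-g_{G'}=\pi_0'(x)\Big[\sum_iq_if(y|\Delta t_i,1)-\mathbb E f(y|\Delta Z,1)\Big].$$
The derivatives of the bracket in $\Delta$ vanish at $0$ up to order $2m-1$. For small $\Delta$, the bracket is therefore $O(\Delta^{2m}e^{-y^2/3})$. Since $g_G\gtrsim e^{-y^2/2-|y|}$, we get $h\lesssim\Delta^{2m}$.

The common atoms cancel in $W_1$, so $\mathcal D_2(G,G')\gtrsim\Delta\sum_iq_i|t_i|\gtrsim\Delta$. Take $\Delta=cn^{-1/(4m)}$. ∎

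### B.6. Proof of Theorem 3.2

Appendix A uses only that the experts are bounded and Lipschitz in their parameters. The upper bounds in Appendices B.3 and B.4 use only Proposition B.1 and Lemma B.2.

The proof of Proposition B.1 uses linearity of the experts only to make $\phi_i-\phi'_j$ a polynomial when Lemma C.2 is applied. Every cube in that proof now has side at most $n^{-\chi}$. Fix an integer $N\ge1/(2\chi)$. On such a cube, $\phi_i-\phi_j'$ is within $O(n^{-\chi N})=O(n^{-1/2})$ of its Taylor polynomial of degree $N-1$ at $x$. Applying Lemma C.2 to these polynomials adds $O(n^{-1/2})$ to each bound. So Proposition B.1 holds with $\|H\|_{L^2}\lesssim h+n^{-1/2}$, and the rates follow. ∎

### B.7. Proof of Lemma B.2

By homogeneity, assume $u_1+u_2=1$. Then $\|\phi(\theta_1)-\phi(\theta_3)\|\le\delta+u_2\|\phi(\theta_1)-\phi(\theta_2)\|$, and likewise for $\theta_2$. This gives the first bound.

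The second bound is trivial if $\kappa=0$ or $q=0$. Otherwise write $\theta_1-\theta_2=(s,t)$ and $\rho=1-2u_1$. Up to a quadratic polynomial in $z$, the cumulant generating function of $u_1f(\cdot|\theta_1)+u_2f(\cdot|\theta_2)$ is $\log(u_2+u_1e^{sz+tz^2/2})$. Its third and fourth cumulants are therefore
$$K_3=qs(3t+\rho s^2),\qquad K_4=q\Big(3t^2+6\rho s^2t+\frac{3\rho^2-1}2s^4\Big).$$
These cumulants are polynomials in the first four moments, and they vanish at $\phi(\theta_3)$. Hence $|K_3|+|K_4|\lesssim\delta$.

The function $(|sK_3|+|K_4|)/q$ is homogeneous of degree two in $(s^2,t)$. If $sK_3=0$, then either $s=0$ and $K_4/q=3t^2$, or $t=-\rho s^2/3$ and $K_4/q=-(3+\rho^2)s^4/6$. So for each $\rho\in[-1,1]$, this function vanishes only at the origin. Compactness gives $q(s^4+t^2)\lesssim\delta$. Since $t$ is bounded, $q\|\theta_1-\theta_2\|^4\lesssim\delta$, which is the second bound. ∎

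## C. Quantitative Identifiability

We prove Proposition B.1 from two lemmas. The first is its algebraic version, in which experts are indexed by lattice points.

**Lemma C.1.** *Let $A,A'\subset\mathbb Z^N$ each be affinely independent. There is a constant $C=C(A,A')$ with the following property. Let $(\pi_\xi)_{\xi\in A}$ and $(\pi'_\zeta)_{\zeta\in A'}$ be positive probability vectors, let $o$ maximize $\pi_\xi$, and let $\phi_\xi,\phi'_\zeta\in\mathbb R^4$ be arbitrary. Put*
$$\delta=\sum_{\gamma\in\mathbb Z^N}\Big\|\sum_{\xi+\zeta=\gamma}\pi_\xi\pi'_\zeta(\phi_\xi-\phi'_\zeta)\Big\|.$$
*Then (I) or (II) holds with $H=C\delta$.*

The second lemma isolates a group of frequencies in an exponential polynomial. Frequencies within a group may be arbitrarily close.

**Lemma C.2.** *Let $F(y)=\sum_{t=1}^Je^{\gamma_t^\top y}P_t(y)$ on $\mathbb R^d$, where $\|\gamma_t\|\le R$ and the $P_t$ are polynomials of degree less than $N$. Let $S\subset[J]$ satisfy $\|\gamma_t-\gamma_{t'}\|\ge\epsilon$ for all $t\in S$ and $t'\notin S$. Then, for every ball $\mathcal B\subset[-1,1]^d$ of radius $r_0$,*
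$$\Big|\sum_{t\in S}P_t(0)\Big|\le C(d,J,N,R,\epsilon,r_0)\,\|F\|_{L^2(\mathcal B)}.$$

We apply Lemma C.2 coordinatewise to vector-valued functions.

### C.1. Proof of Proposition B.1

Let $\Phi=\sum_i\pi_i\phi_i$ and $\Phi'=\sum_j\pi_j'\phi_j'$. Their non-zero coordinates are conditional moments of $Y$ of order at most four. Eighth moments are bounded, so the Cauchy–Schwarz inequality gives $\|\Phi-\Phi'\|_{L^2}\lesssim h$.

For a function $u$, let $\mathcal M_\tau u(x)$ be the root mean square of $\|u\|$ over the cube of $\mathcal Q_\tau$ containing $x$. Then $\|\mathcal M_\tau u\|_{L^2}=\|u\|_{L^2}$.

Suppose for the moment that $\tau,\tau'>0$. Fix $x$ in a cube of side $r$, and put
$$\gamma_i=\frac{r\beta_{1i}}\tau,\qquad\gamma_j'=\frac{r\beta'_{1j}}{\tau'},\qquad Z(y)=\sum_i\pi_i(x)e^{\gamma_i^\top y},\qquad Z'(y)=\sum_j\pi_j'(x)e^{\gamma_j'^\top y}.$$
Since $\pi_i(x+ry)=\pi_i(x)e^{\gamma_i^\top y}/Z(y)$, we have
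$$Z(y)Z'(y)\,(\Phi-\Phi')(x+ry)=\sum_{i,j}\pi_i(x)\pi_j'(x)\,e^{(\gamma_i+\gamma_j')^\top y}\,(\phi_i-\phi_j')(x+ry). \tag{5}$$
The last factor is a polynomial of degree at most four. In the variable $y$, the cube becomes a unit cube inside $[-1,1]^d$. If the frequencies are bounded, then $Z$ and $Z'$ are bounded there.

**Case 1: $\tau,\tau'>0$ and $\lambda/2\le\tau'/\tau\le2/\lambda$.** We use the partition $\mathcal Q_\tau$. The families $(\gamma_i)$ and $(\gamma'_j)$ are bounded by $2/\lambda$, and each satisfies (A.3) with $\lambda_0=\lambda^2/4$ in place of $\lambda$.

*Step 1: clusters.* Let $\epsilon=\lambda_0/(k^32^{k+1})$. Join two pairs $(i,j)$ when their frequencies $\gamma_i+\gamma_j'$ are less than $\epsilon$ apart, and call the connected components *clusters*. The frequencies in a cluster have diameter at most $k^2\epsilon$. By (5) and Lemma C.2, every cluster $S$ satisfies, at $x$,
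$$\Big\|\sum_{(i,j)\in S}\pi_i\pi_j'(\phi_i-\phi_j')\Big\|\lesssim\mathcal M_\tau(\Phi-\Phi'). \tag{6}$$

*Step 2: the relations between the routers.* Let $G$ and $G'$ have $k_1$ and $k_2$ experts. Let $\mathcal R\subset\mathbb R^{k_1}\times\mathbb R^{k_2}$ be spanned by the vectors $(e_i-e_l,\ e_j-e_{j'})$ for which $(i,j)$ and $(l,j')$ lie in the same cluster. We claim that $\mathcal R$ contains no non-zero vector of the form $(c,0)$ or $(0,c)$.

Suppose that it contains one of the first form; the other case is symmetric. Choose a basis of $\mathcal R$ among the generators. The second blocks of the basis vectors are linearly dependent. Take a minimal dependent subfamily, of size $s+1$ and rank $s$. The blocks have zero sum, so $s\le k-1$. Choose $s$ coordinates of the second block in which this subfamily has rank $s$.

Combine the $s+1$ basis vectors, using the signed $s\times s$ minors in these coordinates as coefficients. The result is a non-zero integer vector $(c,0)$ with $\sum_ic_i=0$. Each $c_i$ is an $(s+1)\times(s+1)$ determinant whose rows have norm at most $2$. By Hadamard's inequality, the $c_i$ and the coefficients are at most $2^k$ in absolute value.

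The linear map $(c,c')\mapsto\sum_ic_i\gamma_i+\sum_jc_j'\gamma_j'$ sends each generator to a vector of norm at most $k^2\epsilon$. Hence $\|\sum_ic_i\gamma_i\|\le k\cdot2^k\cdot k^2\epsilon<\lambda_0$. This contradicts non-resonance and proves the claim.

*Step 3: lifting to a lattice.* The subspace $\mathcal R$ is rational, so it is the kernel of an integer matrix $T$. Put $\xi_i=T(e_i,0)$ and $\zeta_j=T(0,e_j)$. By the claim, $A=\{\xi_i\}$ and $A'=\{\zeta_j\}$ are linearly independent families.

Each fiber of the map $(i,j)\mapsto\xi_i+\zeta_j$ is a union of clusters. By (6), the quantity $\delta$ of Lemma C.1 is therefore $\lesssim\mathcal M_\tau(\Phi-\Phi')(x)$. For a given $k$ there are finitely many possible $\mathcal R$, and we fix one $T$ for each. Lemma C.1 then gives (I) or (II) with $H=C\mathcal M_\tau(\Phi-\Phi')$, which is constant on cubes.

**Case 2: all other temperatures.** We show that (I) holds everywhere. By symmetry, assume $\tau'\le\lambda\tau/2$. If $\tau=0$, take $H=\|\Phi-\Phi'\|$. So let $\tau>0$, and put
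$$U=\sum_j\pi_j'\|\Phi-\phi_j'\|.$$

If $\tau'=0$, then $U=\|\Phi-\Phi'\|$. If $\tau'>0$, use (5) with the partition $\mathcal Q_{\tau'}$. The frequencies are bounded, and those with different $j$ are at least $\frac12(\lambda-\tau'/\tau)\ge\lambda/4$ apart. Lemma C.2, applied to the group with a given $j$, yields $\pi_j'\|\Phi-\phi_j'\|\lesssim\mathcal M_{\tau'}(\Phi-\Phi')$. In both cases $\|U\|_{L^2}\lesssim h$.

Now take $Q\in\mathcal Q_\tau$, with side $r$. For some $j$, the convex set $Q\cap\{I_{G'}=j\}$ fills at least a fraction $1/k$ of $Q$, so it contains a ball of radius $\gtrsim r$. On this ball $\pi_j'\ge1/k$, and hence $\|\Phi-\phi_j'\|\le kU$. For $x\in Q$, apply Lemma C.2 on this ball to
$$Z(y)\,(\Phi-\phi_j')(x+ry)=\sum_i\pi_i(x)e^{\gamma_i^\top y}(\phi_i-\phi_j')(x+ry),$$
whose frequencies are at least $\lambda/2$ apart. We get $\pi_i\|\phi_i-\phi_j'\|\lesssim\mathcal M_\tau U$ for every $i$. It follows that
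$$\sum_i\pi_i\|\phi_i-\Phi\|\le2\sum_i\pi_i\|\phi_i-\phi'_j\|\lesssim\mathcal M_\tau U.$$
By the triangle inequality, (I) holds with $H=U+C\mathcal M_\tau U$. ∎

### C.2. Proof of Lemma C.1

We work in the ring of real Laurent polynomials with monomials $z^\gamma$, $\gamma\in\mathbb Z^N$. It is a unique factorization domain whose units are the non-zero multiples of monomials. The norm of a polynomial, with scalar or vector coefficients, is the sum of the norms of its coefficients.

We first record a fact: *two linearly independent polynomials supported on the same affinely independent set $A$ are coprime.* Suppose that a common factor has two distinct exponents $\gamma_1,\gamma_2$. For each $\xi\in A$, this factor divides a non-zero linear combination of the two polynomials that is supported on $A\setminus\{\xi\}$. The Newton polytope of a product is the Minkowski sum of those of its factors, so $\gamma_1-\gamma_2$ is parallel to the affine hull of $A\setminus\{\xi\}$. In the unique expansion $\gamma_1-\gamma_2=\sum_{\xi\in A}c_\xi\,\xi$ with $\sum_\xi c_\xi=0$, every $c_\xi$ then vanishes. This is a contradiction.

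Suppose now that the lemma is false for some $A,A'$. Then there is a sequence of instances for which the conclusion fails with constants tending to infinity. We suppress the sequence index and pass to subsequences freely. It suffices to show that (II) holds with a bounded constant along a subsequence. Translating $A$ or $A'$ does not change $\delta$, so we may assume that $o=0$ throughout.

**Step 1: the matching.** Put
$$D=\sum_\xi\pi_\xi z^\xi,\qquad V=\sum_\xi\pi_\xi(\phi_\xi-\phi_0)z^\xi,\qquad D'=\sum_\zeta\pi'_\zeta z^\zeta,\qquad V'=\sum_\zeta\pi'_\zeta(\phi'_\zeta-\phi_0)z^\zeta,$$
and $v=\|V\|+\|V'\|$. Then $\|VD'-V'D\|=\delta$. The left side of (I) is at most $v$, so the failure of (I) gives $v>0$ and $\delta/v\to0$.

Let $(D,D',V/v,V'/v)$ converge to $(\bar D,\bar D',\bar V,\bar V')$. Then $\bar V\bar D'=\bar V'\bar D$. The polynomials $\bar D,\bar D'$ are non-zero and $\|\bar V\|+\|\bar V'\|=1$, so $\bar V$ has a non-zero coordinate $P$. Let $P'$ be the same coordinate of $\bar V'$.

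The constant term of $P$ is zero, and that of $\bar D$ is at least $1/|A|$. So the fraction $P/\bar D=P'/\bar D'$ is not constant. By the fact above, both sides are in lowest terms. Hence $\bar D'=cz^\gamma\bar D$ for some $\gamma$, and $c=1$ because the coefficients of both polynomials sum to one. After translating $A'$ by $-\gamma$,
$$\bar D'=\bar D,\qquad\bar V'=\bar V.$$

We match the points of $M=A\cap A'$. This set contains $0$ and the supports of $\bar D$ and $\bar V$. The weights $\pi_0$ and $\pi'_0$ have the same positive limit. Divide $D,V$ by $\pi_0$ and $D',V'$ by $\pi_0'$, keeping the same names for them and for their limits. Their coefficients are now the quantities $w_\xi,v_\xi,w'_\zeta,v'_\zeta$ of (II). Eventually $w'_\zeta\le2$, and
$$VD'-V'D=\sum_{\xi,\zeta}(v_\xi w'_\zeta-w_\xi v'_\zeta)\,z^{\xi+\zeta}\quad\text{has norm }O(\delta). \tag{7}$$

**Step 2: pairs of unmatched points are negligible.** Let $u$ be the largest of the numbers $w_\xi+\|v_\xi\|/v$ and $w'_\zeta+\|v'_\zeta\|/v$ over unmatched points, with $u=0$ if there are none. By Step 1, $u\to0$. The terms of (7) with both indices unmatched have total norm $O(vu^2)$. We claim that
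$$vu^2=O(\delta). \tag{8}$$

Suppose instead that $u>0$ and $\delta/(vu^2)\to0$. For unmatched $\xi$, let $(w_\xi/u,\ v_\xi/(uv))$ converge to $(\hat w_\xi,\hat v_\xi)$, and define $(\hat w'_\zeta,\hat v'_\zeta)$ likewise. Call an unmatched point *active* if its limit is non-zero. At least one point is active.

Write $[\gamma]$ for the class of $\gamma$ modulo the linear span of $M$. Since $0\in M$, affine independence implies that the classes of the points of $A\setminus M$ are linearly independent. The same is true of $A'\setminus M$.

Fix a non-zero class. It contains at most one point $\xi\in A$ and at most one point $\zeta\in A'$. Take the part of (7) with exponents in this class, divide by $uv$, and pass to the limit:
$$z^\xi(\hat v_\xi\bar D-\hat w_\xi\bar V)=z^\zeta(\hat v'_\zeta\bar D-\hat w'_\zeta\bar V). \tag{9}$$
Here a side is zero if the corresponding point does not exist. An expression $\hat v\bar D-\hat w\bar V$ vanishes only if $(\hat w,\hat v)=0$: its constant term forces $\hat v=0$, and $\bar V\ne0$ then forces $\hat w=0$. So by (9), the active points of $A$ and those of $A'$ occupy exactly the same classes.

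Take active points $\xi\in A$ and $\zeta\in A'$ with $[\xi]=[\zeta]$, and consider the class $2[\xi]$. By linear independence, it is non-zero and contains no point of $A\cup A'$. Only pairs of unmatched points contribute to it in (7). The active classes are linearly independent, so $(\xi,\zeta)$ is the only contributing pair in which both points are active. Dividing by $vu^2$ and passing to the limit gives
$$\hat v_\xi\hat w'_\zeta=\hat w_\xi\hat v'_\zeta. \tag{10}$$

Note that $\xi\ne\zeta$, because both are unmatched. If $\hat w_\xi\ne0$, then (10) gives $(\hat w'_\zeta,\hat v'_\zeta)=c(\hat w_\xi,\hat v_\xi)$ for a scalar $c$, and (9) becomes
$$(z^\xi-cz^\zeta)(\hat v_\xi\bar D-\hat w_\xi\bar V)=0.$$
This is impossible, since both factors are non-zero. The case $\hat w'_\zeta\ne0$ is symmetric. If $\hat w_\xi=\hat w'_\zeta=0$, then (9) gives $\hat v_\xi z^\xi=\hat v'_\zeta z^\zeta$, so neither point is active. This contradiction proves (8).

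By (8), $w_\xi\|v_\xi\|=O(\delta)$ and $w'_\zeta\|v'_\zeta\|=O(\delta)$ for unmatched points, which is the first half of (b). Also, (7) remains true after deleting all terms with two unmatched indices. We use this reduced sum in Steps 3 and 4.

**Step 3: matched points.** The class $[0]$ now receives only terms with both indices in $M$. By affine independence, a sum of two points of $M$ determines the unordered pair. Recall that $v_0=0$ and $w_0=w_0'=1$. For $\sigma\in M\setminus\{0\}$, the coefficients at $0$, $\sigma$ and $2\sigma$ give, in turn,
$$v_0'=O(\delta),\qquad v_\sigma-v_\sigma'-w_\sigma v_0'=O(\delta),\qquad v_\sigma w_\sigma'-w_\sigma v_\sigma'=O(\delta).$$
Hence $v_\sigma-v'_\sigma$, $(w'_\sigma-w_\sigma)v_\sigma$ and $(w'_\sigma-w_\sigma)v'_\sigma$ are all $O(\delta)$. This is (a).

**Step 4: unmatched points.** Let $\xi\in A\setminus M$. The exponent $\xi$ arises from the pair $(\xi,0)$ and from at most one other pair $(\sigma,\zeta)$, where $\sigma\in M\setminus\{0\}$, $\zeta\in A'\setminus M$ and $\sigma+\zeta=\xi$. If there is no such pair, then $v_\xi=O(\delta)$, and (b) holds with $\rho=0$.

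Suppose there is one. Then the exponent $\zeta$ arises only from the pair $(0,\zeta)$. Indeed, any other pair would be $(\xi,-\sigma)$, and the affinely independent set $M$ cannot contain $0$, $\sigma$ and $-\sigma$. So $v'_\zeta=O(\delta)$. The coefficient at $\xi$ is
$$v_\xi-w_\xi v_0'+v_\sigma w'_\zeta-w_\sigma v'_\zeta=O(\delta),$$
and therefore $v_\xi+w'_\zeta v_\sigma=O(\delta)$. The argument for $A'\setminus M$ is the same with the roles exchanged. This proves (b).

**Step 5: total weights.** The ring has no zero divisors, and the supports lie in fixed finite sets. By compactness of the unit spheres, $\|V\|\,\|D'-D\|\le C\|V(D'-D)\|$. Moreover,
$$V(D'-D)=(VD'-V'D)+(V'-V)D.$$
Thus $\|V\|\,\|D'-D\|=O(\delta+\|V-V'\|)$. Together with (a), this gives (c).

So (II) holds with a bounded constant along a subsequence, contrary to the choice of the sequence. ∎

### C.3. Proof of Lemma C.2

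The function $F$ solves the system
$$\prod_{t=1}^J(\partial_u-\gamma_t^{(u)})^NF=0,\qquad u\in[d].$$
The solution space is the tensor product of the solution spaces of $d$ monic ordinary differential equations of order $JN$. Its members are entire and are determined by the initial data $\partial^\iota F(0)$, $\iota\in\{0,\dots,JN-1\}^d$. They depend continuously on these data and on the $\gamma_t$.

A non-zero solution cannot vanish on a ball. The frequencies, the center of the ball and the normalized initial data range over a compact set. Hence the initial data are bounded by $C\|F\|_{L^2(\mathcal B)}$. Using the equations, the same holds for the derivatives at $0$ of any fixed order.

Define polynomials in $\gamma\in\mathbb R^d$ by
$$L_t(\gamma)=\prod_{t'\notin S}\left(\frac{\langle\gamma-\gamma_{t'},\ \gamma_t-\gamma_{t'}\rangle}{\|\gamma_t-\gamma_{t'}\|^2}\right)^N\quad(t\in S),\qquad L=1-\prod_{t\in S}(1-L_t)^N.$$
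The degree and the coefficients of $L$ are bounded in terms of $(d,J,N,R,\epsilon)$. The polynomial $L-1$ vanishes to order $N$ at $\gamma_t$ for $t\in S$, and $L$ vanishes to order $N$ at $\gamma_{t'}$ for $t'\notin S$.

Since $L(\partial)(e^{\gamma^\top y}P)=e^{\gamma^\top y}L(\gamma+\partial)P$ and $\deg P_t<N$, we obtain
$$L(\partial)F=\sum_{t\in S}e^{\gamma_t^\top y}P_t.$$
Evaluating at $y=0$ proves the lemma. ∎
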